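# Limits of Constructing a Causal/Impulse Free NDS from Identical Copies of an Unknown Descriptor Subsystem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known rank conditions tell when descriptor subsystems can be connected into a causal/impulse free networked dynamic system (NDS), but the connections are selected after the subsystem matrices are known. This paper determines how far that knowledge can be dispensed with, when the NDS consists of identical copies of a square subsystem satisfying these conditions and arbitrary real connection weights are allowed. One connection matrix serves a compact family of subsystems, for some number of copies, if and only if a vector bundle attached to the family has a trivial multiple. For a semialgebraic family, this means that its rational Pontryagin classes vanish. An example with four parameters defeats every connection matrix of every size. When the number of copies is free, exactly $\lfloor m/2\rfloor\lfloor n/2\rfloor+1$ connection matrices are needed to serve all such subsystems with $m$ internal inputs and $n$ internal outputs. A single matrix can serve all those with at most one impulsive chain, and the least number of copies for which this is possible is exponential in $m+n$.

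## I. Introduction

A descriptor model keeps the algebraic constraints of a plant together with its dynamics. As a consequence, its response may contain impulses in continuous time, or depend on future inputs in discrete time. For a known square plant, static output feedback can remove these phenomena exactly when the plant is impulse controllable and impulse observable [3], [4].

Zhou [1] studied the corresponding problem for a networked dynamic system (NDS), continuing the analysis of [2]. That paper gives rank conditions on each subsystem for the existence of a suitable subsystem connection matrix (SCM), and asks for a method of constructing the NDS. The SCM whose existence is asserted there depends on the subsystem matrices. We ask to what extent it can be fixed in advance, when the NDS consists of identical units whose matrices depend on a common unknown parameter.

Connections can achieve something here that local feedback cannot. Let each unit obey $z\cos\theta+v\sin\theta=0$. Every scalar gain $v=\phi z$ makes this equation singular for some $\theta$. But if two units are connected by $v_1=z_2$ and $v_2=-z_1$, the determinant is $1$ for every $\theta$.

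For identical copies of a square subsystem that satisfies the rank conditions, and for unrestricted real SCMs, we determine the limits of this effect.

- A compact family of subsystems can be served by one SCM, of some size, exactly when a topological obstruction vanishes (Theorem 1). The obstruction can be nonzero with four parameters, two inputs and two outputs.
- The least number of SCMs, of any sizes, that together serve all subsystems with $m$ internal inputs and $n$ internal outputs is $\lfloor m/2\rfloor\lfloor n/2\rfloor+1$ (Theorem 2).
- One SCM can serve all subsystems with at most one impulsive chain, but only with exponentially many copies. For two chains and $m,n\ge2$, no SCM can (Theorem 3).

Topological obstructions for families of systems go back to [5], and the treatment of static feedback through Grassmannians is classical [6], [7]. The closest earlier result is the theorem of Hurwitz, Radon and Adams on linear spaces of invertible matrices [8], [9]. In our terms it settles the case $\min(m,n)=1$, and Theorem 3 is derived from it. The lower bound in Theorem 2 combines the cup product argument of [10] with the known cohomology of real Grassmannians, which gives lower bounds in enumerative geometry in [11].

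The main contribution is that the topological bounds are attained. Topology by itself supplies only a matrix that varies with the unknown parameter, whereas an SCM has to be constant. To our knowledge, this converse is new. One step of its proof evaluates $k^2$ terms with $O(k)$ nonconstant multiplications, an idea due to Paterson and Stockmeyer [12].

Section II describes the model and collects preliminary results. Section III treats a single SCM, and Section IV counts SCMs and subsystems. Section V concludes the paper. The longer proofs are in the appendix.

FCR and FRR abbreviate full column rank and full row rank. The symbols $|\cdot|$, $\|\cdot\|$ and $\sigma_{\min}(\cdot)$ denote the Euclidean norm, the spectral norm and the least singular value. For a subspace or a vector bundle $R$, the direct sum of $N$ copies is $R^N$. Quaternions are identified with their real $4\times4$ left multiplication matrices, so that $\mathbb H^{r\times s}$ is a space of real $4r\times4s$ matrices.

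## II. System Description and Some Preliminaries

The NDS consists of $N$ copies of one subsystem,

$$
\begin{aligned}
E\,\delta(x(t,i))&=A_{\rm xx}x(t,i)+A_{\rm xv}v(t,i),\\
z(t,i)&=A_{\rm zx}x(t,i)+A_{\rm zv}v(t,i),\qquad i=1,\dots,N.
\end{aligned}\tag{1}
$$

Here $\delta$ is differentiation or the forward shift, $E$ is square, $v(t,i)\in\mathbb R^m$ and $z(t,i)\in\mathbb R^n$, with $m,n\ge1$. The stacked internal inputs and outputs satisfy

$$v(t)=\Phi z(t),\tag{2}$$

where the SCM $\Phi$ is any constant real $Nm\times Nn$ matrix.

We regard $v$ as an algebraic variable of the NDS. The NDS is called *causal/impulse free* if the resulting pencil is regular and has index at most one. External signals do not affect this property and are omitted. For a well-posed NDS, and in particular whenever $A_{\rm zv}=0$, this is Condition I of [1].

Let the columns of $U_2$ and $V_2$ be bases of the null spaces of $E^T$ and $E$, and put

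$$\hat A=U_2^TA_{\rm xx}V_2,\qquad \hat B=U_2^TA_{\rm xv},\qquad \hat C=A_{\rm zx}V_2 .$$

**Definition 1.** The subsystem is *connectable* if $[\hat A\ \ \hat B]$ is of FRR and $\mathrm{col}\{\hat A,\hat C\}$ is of FCR. Its *port space* is

$$R=\{(v,\ \hat C\xi+A_{\rm zv}v):\ \hat A\xi+\hat Bv=0\}\subset\mathbb R^{m+n}.$$

Its number of *impulsive chains* is $\dim\mathrm{null}(\hat A)$.

For a regular subsystem, the last number counts the Jordan blocks at infinity of size at least two. For a connectable subsystem, it equals $\dim(R\cap\{v=0\})$. The next lemma restates the test of [1, Theorem 1].

**Lemma 1.** The NDS is causal/impulse free if and only if the subsystem is connectable and no nonzero $(v,z)\in R^N$ satisfies $v=\Phi z$. The port space of a connectable subsystem has dimension $m$.

**Proof.** By the usual index one test [3], the NDS is causal/impulse free exactly when

$$
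\begin{bmatrix}I\otimes\hat A&I\otimes\hat B\\-\Phi(I\otimes\hat C)&I-\Phi(I\otimes A_{\rm zv})\end{bmatrix}
$$

is invertible. The first block row and the first block column show that connectability is necessary. If it holds, $\mathrm{null}[\hat A\ \ \hat B]$ has dimension $m$ and is mapped bijectively onto $R$. The null space of the displayed matrix is then isomorphic to $R^N\cap\{v=\Phi z\}$. ◇

Theorem 3 of [1] lists only the FCR requirement. The scalar example $E=A_{\rm xx}=A_{\rm xv}=A_{\rm zv}=0$, $A_{\rm zx}=1$ shows that the FRR requirement has to be added.

Let $\mathcal G_{m,n}$ be the Grassmannian of $m$-dimensional subspaces of $\mathbb R^{m+n}$. Each of its points is a port space. Indeed, for $A\in\mathbb R^{n\times n}$ and $[A\ \ B]$ of FRR, the subsystem

$$\delta(x_1)=x_2,\qquad 0=x_1+Ax_2+Bv,\qquad z=x_2\tag{3}$$

is connectable, with $R=\{(v,z):Az+Bv=0\}$. Every NDS built from (3) is well-posed. It is also regular, since its pencil is invertible at the origin. Its failure of Lemma 1 therefore means that it has an impulsive or noncausal mode.

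**Definition 2.** An SCM *serves* $R\in\mathcal G_{m,n}$ if $R^N\cap\{v=\Phi z\}=\{0\}$. It serves a family $\mathcal K\subset\mathcal G_{m,n}$ if it serves every member.

Connections may be specified implicitly, with auxiliary unknowns.

**Lemma 2.** Let $\mathcal K$ be nonempty and compact, and let $\Psi_1,\Psi_2$ be constant matrices with $Nm+e$ rows. Suppose that for each $R\in\mathcal K$ the system

$$\Psi_1w+\Psi_2y=0,\qquad w\in R^N,\quad y\in\mathbb R^e,$$

has only the zero solution. Then some SCM for $N$ copies serves $\mathcal K$.

**Proof.** Taking $w=0$ shows that $\Psi_2$ is of FCR. Choose $L$ with $Nm$ rows whose null space is the range of $\Psi_2$. Then $L\Psi_1=[\Psi_v\ \ \Psi_z]$ is injective on every $R^N$. By compactness this survives a small perturbation that makes $\Psi_v$ invertible. Take $\Phi=-\Psi_v^{-1}\Psi_z$. ◇

In particular, one copy suffices for a known connectable subsystem.

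Let $\gamma$ be the tautological bundle on $\mathcal G_{m,n}$, whose fibre over $R$ is $R$ itself. A bundle *has a trivial multiple* if the direct sum of some positive number of its copies is trivial. All Pontryagin classes $p_j$ are taken with rational coefficients. We use the following published facts.

**Lemma 3.**

1. A real vector bundle on a compact semialgebraic set has a trivial multiple if and only if $p_j=0$ for all $j\ge1$.
2. On $\mathcal G_{2a,2b}$, the class $p_1(\gamma)^{ab}$ is nonzero.
3. Write $N$ as an odd multiple of $2^{4c+e}$ with $0\le e\le3$, and put $\rho(N)=8c+2^e$. There are real $N\times N$ matrices $H_1,\dots,H_{\rho(N)}$ with $H_i^TH_i=I$ and $H_i^TH_j+H_j^TH_i=0$ for $i\ne j$. A linear space of real $N\times N$ matrices whose nonzero members are invertible has dimension at most $\rho(N)$.

Part 1 follows from the Chern character isomorphism [13], applied to the complexified bundle, because a stably trivial bundle whose rank exceeds the dimension of the base is trivial [14]. Part 2 holds because $H^*(\mathcal G_{2a,2b};\mathbb Q)$ is the cohomology ring of the Grassmannian of complex $a$-planes in $\mathbb C^{a+b}$, with degrees doubled and Chern classes replaced by Pontryagin classes; see [11]. Part 3 is in [8], [9].

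## III. Constructibility with a Single SCM

**Theorem 1.** For a nonempty compact set $\mathcal K\subset\mathcal G_{m,n}$, the following statements are equivalent.

1. For some $N$, there is an SCM for $N$ copies that serves $\mathcal K$.
2. The restriction of $\gamma$ to $\mathcal K$ has a trivial multiple.

If $\mathcal K$ is semialgebraic, they hold if and only if every $p_j(\gamma)$, $j\ge1$, vanishes on $\mathcal K$.

The proof is given in the appendix. Like the conditions of [1], this criterion refers to the subsystem alone.

Sufficiency rests on two constructions. First, a fixed group of copies can multiply a signal by a coordinate of its own unknown port space, through constant connections only. Second, $4k^2$ such groups can be made nonsingular with only $O(k)$ of these multiplications. For large $k$, the groups therefore supply all the multiplications that they need.

**Corollary 1.**

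1. If $\theta$ ranges over a compact box of any dimension and $\theta\mapsto R(\theta)\in\mathcal G_{m,n}$ is continuous and injective, then one SCM, of some size, serves all $R(\theta)$.
2. Every compact semialgebraic $\mathcal K$ of dimension at most three is served by an SCM for four copies.

The following example shows that injectivity cannot be dropped, and that three cannot be replaced by four.

**Example 1.** Let $O(\alpha)$ be the plane rotation through the angle $\alpha$. In (3), take $m=n=2$ and

$$A=\mathrm{diag}\{\cos\theta_1,\cos\theta_2\}\,O(\theta_3),\qquad B=\mathrm{diag}\{\sin\theta_1,\sin\theta_2\}\,O(\theta_4),$$

with $\theta\in[0,2\pi]^4$. The rows of $[A\ \ B]$ are orthonormal and $\hat C=I$, so both rank conditions hold with a uniform margin.

These port spaces fill $\mathcal G_{2,2}$. To see this, describe a plane by a matrix $[A\ \ B]$ with orthonormal rows, and multiply on the left by an orthogonal matrix that diagonalizes $AA^T$. Then $BB^T=I-AA^T$ is diagonal too. This gives the displayed form, with reflections absorbed in the signs of the sines and cosines.

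By Lemma 3, $p_1(\gamma)\ne0$ on this family. Hence, for every $N$ and every $\Phi$, some $\theta$ gives the NDS an impulsive or noncausal mode.

Adding square subsystems that do not depend on $\theta$ cannot repair the example, since their variables are auxiliary unknowns in Lemma 2. Reserving some of the $m$ inputs and $n$ outputs for local static feedback cannot repair it either, since this only restricts $\Phi$. The same observations apply to the lower bounds of the next section.

## IV. Least Numbers of SCMs and Subsystems

When no single SCM is adequate, a list can be prepared in advance, so that the subsystem matrices are needed only for selecting an entry.

**Theorem 2.** The least length of a list of SCMs such that each $R\in\mathcal G_{m,n}$ is served by some entry is

$$\lfloor m/2\rfloor\,\lfloor n/2\rfloor+1 .$$

The lower bound allows the entries to use arbitrary and different numbers of copies. It is attained by entries that all use the same number of copies, which depends only on $m$ and $n$.

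Thus one SCM is enough exactly when $\min(m,n)=1$. Two are necessary and sufficient for $m=n=3$, and five for $m=n=4$.

With several inputs and outputs, one SCM still suffices if the subsystem has at most one impulsive chain. Let $v^{[i]},z^{[j]}\in\mathbb R^N$ collect the $i$-th inputs and the $j$-th outputs of all copies.

**Theorem 3.**

1. If $\rho(N)\ge m+n$, the connections

$$v^{[i]}=H_i\sum_{j=1}^nH_{m+j}^Tz^{[j]},\qquad i=1,\dots,m,\tag{4}$$

   give a causal/impulse free NDS for every connectable subsystem with at most one impulsive chain.

2. If any SCM for $N$ copies has this property, then $\rho(N)\ge\max(m,n)+1$.
3. If $m,n\ge2$, no SCM of any size has this property for all connectable subsystems with at most two impulsive chains.

Since $\rho(N)\le2\log_2N+2$ and $\rho(2^j)\ge2j$, the least number $N^*$ of copies for at most one chain satisfies

$$2^{(\max(m,n)-1)/2}\le N^*\le2^{\lceil(m+n)/2\rceil}.$$

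## V. Concluding Remarks

For identical square subsystems, the dependence of the SCM on the subsystem matrices can be reduced to a choice among $\lfloor m/2\rfloor\lfloor n/2\rfloor+1$ fixed matrices, and no further. Within a compact semialgebraic family, rational Pontryagin classes are the only obstruction to removing this dependence entirely.

The networks in the proof of Theorem 1 are very large and use widely separated gains. They show that the lower bounds are exact, and are not proposed as practical designs. The least number of copies for a general family remains open, as do the corresponding questions for sparse SCMs and rectangular subsystems.

## Appendix: Proof of Some Technical Results

We use standard facts on the dimension of semialgebraic sets [15]. The singular matrices in $\mathbb H^{r\times r}$ have real codimension at least four. Indeed, some column of such a matrix is a right linear combination of the others, which leaves $4r(r-1)+4(r-1)=4r^2-4$ parameters.

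Let $\chi$ range over a compact set $K\subset\mathbb R^d$. *Rational functions* are understood to have denominators without zeros on $K$. A *multiplier* is an equation $y_i=\chi_ly_j$ between two scalar auxiliary unknowns, where $\chi_l$ is a coordinate of $\chi$.

A *circuit* with input $w$ consists of multipliers and homogeneous linear equations with constant coefficients. It has as many equations as auxiliary unknowns, and determines these unknowns uniquely for every $w$ and every $\chi\in K$. It computes a matrix function $M$ if a designated part of the unknowns equals $M(\chi)w$. The *cost* of $M$ is the least number of multipliers in such a circuit.

Constant matrices have cost zero. The cost of a sum, product or direct sum is at most the sum of the costs. If $M$ is invertible on $K$, then $M^{-1}$ costs no more than $M$: make the old input an unknown, and equate the old output to the new input. Hence every rational matrix function has finite cost, and the cost is bounded on every finite-dimensional space of rational functions.

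**Lemma 4.** Let $G(\chi)$ be an $s\times r$ rational matrix function of FCR on $K$. There is a constant $C$ such that, for every $k\ge1$, there is a square homogeneous linear system in $\xi_1,\dots,\xi_{4k^2}\in\mathbb R^r$ and auxiliary unknowns with the following properties.

- At most $Ck$ equations are multipliers.
- All other equations have constant coefficients in the vectors $G(\chi)\xi_j$ and the auxiliary unknowns.
- For every $\chi\in K$, the only solution is zero.

**Proof.** Group the vectors $\xi_j$ in fours, and rename the groups $\xi_\nu\in\mathbb R^r\otimes\mathbb R^4$, where $\nu=(i,j)$ and $1\le i,j\le k$. Put $\hat G=G\otimes I_4$. Wherever $G$ is of FCR, the map $\Psi\mapsto\Psi\hat G$ sends $\mathbb H^{r\times s}$ onto $\mathbb H^{r\times r}$.

*Step 1: a polynomial that detects real eigenvalues.* Let $\mathcal C$ be the space of polynomials $h(\tau)$ of degree at most $d$ with coefficients in $\mathbb H^{r\times r}$. For fixed real $\tau$ and $\lambda$, singularity of $h(\tau)-\lambda I$ has codimension at least four in $\mathcal C$. So the polynomials having a real eigenvalue at some real $\tau$ form a semialgebraic set of codimension at least two. Choose a nonzero polynomial $F$ on $\mathcal C$ that vanishes on this set.

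Consider the compact semialgebraic set of all $(h,\tau,a,b)$ with $\max_{[0,1]}\|h\|\le1$, $\tau\in[0,1]$, $a,b\ge0$ and $a+b=1$. On this set, $\sigma_{\min}(aI+bh(\tau)^T)=0$ implies $F(h)=0$. By the Łojasiewicz inequality [15, Section 2.6], a power of $|F|$ is bounded there by a constant times this singular value. Replacing $F$ by a small positive multiple of an even power, we obtain $F\ge0$ and

$$\sigma_{\min}(aI+bh(\tau)^T)\ge(a+b)F(h)\tag{a.1}$$

for these $h,\tau$ and all $a,b\ge0$. The polynomial $F$ does not depend on $k$.

*Step 2: few groups are nearly singular at once.* Let $\tau_i=i/k$. Let $\Psi(\cdot,\cdot)$ be a polynomial of degree at most $d$ in each variable, with coefficients in $\mathbb H^{r\times s}$. Define

$$h_\nu=\Psi(\tau_i,\tau_j)\hat G,\qquad f_i=F(\Psi(\tau_i,\cdot)\hat G),\qquad g_j=F(\Psi(\cdot,\tau_j)\hat G).$$

Let $\Omega\supset K$ be the open semialgebraic subset of $\mathbb R^d$ on which $G$ is defined and of FCR. Fix $\chi\in\Omega$ and $d+1$ distinct indices $i$. By Lagrange interpolation, the linear map $\Psi\mapsto(\Psi(\tau_i,\cdot)\hat G)_i$ is onto $\mathcal C^{d+1}$. The simultaneous vanishing of these $f_i$ is thus a condition of codimension at least $d+1$ on $\Psi$. The union of these conditions over $\chi\in\Omega$ still has positive codimension. The same holds for the $g_j$.

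Choose $\Psi$ outside these finitely many exceptional sets, and so small that $\|\Psi\hat G\|\le1$ on $[0,1]^2\times K$. By compactness, there is $\varepsilon>0$ such that at each $\chi\in K$, at most $d$ of the $f_i$ and at most $d$ of the $g_j$ are smaller than $\varepsilon$. Put $\varphi_\nu=\max(f_i,g_j)$. Then the set

$$\mathcal S(\chi)=\{\nu:\varphi_\nu<\varepsilon\}$$

has at most $d^2$ elements. Moreover, (a.1) gives

$$\sigma_{\min}(aI+bh_\nu^T)\ge(a+b)\varphi_\nu\qquad(a,b\ge0).\tag{a.2}$$

*Step 3: the system and its cost.* Choose vectors $c_\nu\in\mathbb R^{d^2}$ such that any $d^2$ or fewer of them are linearly independent, and put $P_\nu=c_\nu\otimes I_{4r}$. For a large number $T$, define

$$\kappa_\nu=\frac1{(1+Tf_i)(1+Tg_j)},\qquad a_\nu=T^8\kappa_\nu^8,\qquad b_\nu=T^{18}\kappa_\nu^{34},$$

$$X=T^2I+\sum_\nu P_\nu(a_\nu I+b_\nu h_\nu^T)P_\nu^T .$$

With an auxiliary unknown $y\in\mathbb R^{4rd^2}$, impose the square system

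$$h_\nu\xi_\nu+P_\nu^Ty=0\quad\text{for all }\nu,\qquad Xy-\sum_\nu P_\nu\xi_\nu=0.\tag{a.3}$$

The first equations have constant coefficients in $\hat G\xi_\nu$ and $y$. In the last equation,

$$\sum_\nu P_\nu\xi_\nu=\big(I\otimes(\hat G^T\hat G)^{-1}\hat G^T\big)\sum_\nu c_\nu\otimes\hat G\xi_\nu ,$$

so the cost of computing this sum from the vectors $\hat G\xi_\nu$ is bounded independently of $k$.

The functions $f_i$ and $g_j$ are polynomials of degree at most $\deg F$ in the entries of $G$. Therefore $\alpha_i=(1+Tf_i)^{-1}$ and $\beta_j=(1+Tg_j)^{-1}$ have costs bounded independently of $k$, $\Psi$ and $T$.

The size of $X$ does not depend on $k$. Each entry is a constant plus a bounded number of terms of the form

$$\eta(\chi)\sum_{i,j}\alpha_i^{e}\,M_{ij}\,\beta_j^{e},$$

where $e\in\{8,34\}$, $M$ is a constant matrix, and $\eta$ is $1$ or an entry of $G$. The double sum is the product of a row of $k$ functions, a constant matrix and a column of $k$ functions. Its cost is thus $O(k)$.

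Compute the left side of the last equation of (a.3) by a circuit, and set the output to zero. This yields an equivalent square system with at most $Ck$ multipliers, where $C$ does not depend on $k$, $\Psi$ or $T$.

*Step 4: nonsingularity.* Now fix $k$, $\Psi$ and the $c_\nu$. The constants in $O(\cdot)$ below may depend on them, but not on $T$, $\chi$ or the solution. For a solution of (a.3), put

$$y_\nu=P_\nu^Ty,\qquad \zeta_\nu=(a_\nu I+b_\nu h_\nu^T)y_\nu-\xi_\nu .$$

Then

$$h_\nu\xi_\nu=-y_\nu,\qquad T^2y+\sum_\nu P_\nu\zeta_\nu=0.\tag{a.4}$$

By (a.2) with $a=0$ and $b=1$, we have $\varphi_\nu|\xi_\nu|\le|y_\nu|$.

If $\nu\notin\mathcal S(\chi)$, then $\kappa_\nu\le1/(\varepsilon T)$. So $a_\nu$ and $b_\nu$ are $O(1)$, and $|\zeta_\nu|=O(|y|)$. The vectors $c_\nu$ with $\nu\in\mathcal S(\chi)$ are independent, and only finitely many sets $\mathcal S(\chi)$ can occur. Hence (a.4) gives

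$$|\zeta_\nu|=O(T^2|y|)\quad\text{for all }\nu.\tag{a.5}$$

We claim that $y_\nu^T\zeta_\nu\ge-O(T)|y|^2$ for every $\nu$. There are three cases.

- Suppose $\varphi_\nu\ge1/T$ and $\kappa_\nu\le T^{-1/2}$. Then $|\xi_\nu|\le T|y_\nu|$ and $b_\nu\le T$. Since $a_\nu\ge0$ and $\|h_\nu\|\le1$, we get $y_\nu^T\zeta_\nu\ge-2T|y_\nu|^2$.
- Suppose $\varphi_\nu\ge1/T$ and $\kappa_\nu>T^{-1/2}$. Then $a_\nu\ge T^4$, and (a.2) gives $|\zeta_\nu|\ge(T^3-T)|y_\nu|$.
- Suppose $\varphi_\nu<1/T$. Then $\kappa_\nu\ge1/4$. By (a.4), the inner product of $b_\nu h_\nu^Ty_\nu$ and $-\xi_\nu$ is $b_\nu|y_\nu|^2$. The sum of these two vectors therefore has norm at least $2\sqrt{b_\nu}\,|y_\nu|$. Consequently $|\zeta_\nu|\ge(2\cdot4^{-17}T^9-T^8)|y_\nu|$.

The claim is immediate in the first case. In the other two, $|y_\nu|\le2T^{-3}|\zeta_\nu|$ for large $T$, and the claim follows from (a.5).

Multiplying the second equation of (a.4) by $y^T$ now gives $0\ge(T^2-O(T))|y|^2$. So one sufficiently large $T$ forces $y=0$ for all $\chi\in K$. Then (a.5) gives $\xi_\nu=-\zeta_\nu=0$. ◇

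**Proof of Theorem 1.** If $\Phi$ serves $\mathcal K$, the map $(v,z)\mapsto v-\Phi z$ trivializes $\gamma^N$ over $\mathcal K$. The last assertion of the theorem follows from Lemma 3. It remains to construct an SCM when $\gamma^q$ is trivial over $\mathcal K$.

*Step 1: coordinates of the port space.* Let $V=\mathbb R^{m+n}$ and $N_0=(m+n)^{2m-1}$. Identify $V^{N_0}$ with $V^{\otimes2m}$, so that

$$R^{N_0}=R\otimes V^{\otimes(2m-1)}.$$

Elements of $V^{\otimes2m}$ are also regarded as square matrices acting on $V^{\otimes m}$, with trace $\mathrm{tr}$.

Let $\omega$ be a unit vector in the line $\Lambda^mR\subset V^{\otimes m}$ of alternating tensors, and put $\chi=\omega\otimes\omega$. This tensor depends continuously on $R$, and $\mathrm{tr}\,\chi=1$. Its partial trace over $m-1$ factors is $1/m$ times the orthogonal projector onto $R$. Thus $R\mapsto\chi$ identifies $\mathcal K$ with a compact set $K\subset\mathbb R^d$, where $d=(m+n)^{2m}$, and the projector onto $R$ is linear in $\chi$.

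Let $S$ be the space of symmetric elements of $\Lambda^mV\otimes\Lambda^mV$. It does not depend on $R$, and

$$S\cap R^{N_0}=\mathrm{span}\{\chi\}.\tag{a.6}$$

Indeed, a tensor in this intersection is annihilated by applying the projector onto $R^\perp$ to its first factor. By its symmetries, the same is true for each of its $2m$ factors. So it lies in $\Lambda^mR\otimes\Lambda^mR$.

Put $W=\{w\in R^{N_0}:\mathrm{tr}\,w=0\}$, so that $R^{N_0}=W\oplus\mathrm{span}\{\chi\}$. Let $Q$ be the orthogonal projector onto $S^\perp$. This constant matrix annihilates $\chi$, and is injective on $W$ by (a.6).

*Step 2: a rational frame.* The bundle $W^q\oplus\gamma^q$ is trivial over $K$. This is because $\gamma^q$ is trivial of rank at least $q$, while $W^q$ plus $q$ trivial line bundles is isomorphic to the trivial bundle $\gamma^{qN_0}$.

The orthogonal projector onto $W^q\oplus R^q$ is rational in $\chi$, since $W$ is cut out of $R^{N_0}$ by a constant functional that never vanishes identically on it. Approximate a continuous frame uniformly by a polynomial matrix, and apply this projector. The result is a rational frame $G_0(\chi)$, with $r$ columns, say. Then

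$$G=\mathrm{diag}\{I_q\otimes Q,\ I\}\,G_0$$

is rational and of FCR on $K$.

Call a group of $q(N_0+1)$ copies a *cell*. Its port vector $w\in R^{q(N_0+1)}$ has a unique representation

$$w=G_0(\chi)\xi+\mathrm{col}\{s_1\chi,\dots,s_q\chi,0\},\qquad \xi\in\mathbb R^r,\quad s_1,\dots,s_q\in\mathbb R.$$

The following quantities are linear functions of $w$ with constant coefficients:

- the vector $G(\chi)\xi$, obtained by applying $\mathrm{diag}\{I_q\otimes Q,I\}$;
- the numbers $s_1,\dots,s_q$, obtained by taking traces;
- the $l$-th coordinate of the first tensor in $w$, which equals $s_1\chi_l+\ell_l(\chi)\xi$ for a row $\ell_l$ of $G_0$.

*Step 3: the cells supply the multipliers.* Apply Lemma 4 to $G$, with $k$ so large that $Ck\le4k^2$. Take $4k^2$ cells, one for each vector $\xi_j$. Every equation other than a multiplier then has constant coefficients in the port vectors and the auxiliary unknowns.

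Assign the multipliers to different cells. Replace each multiplier $y_i=\chi_ly_j$ by the two equations

$$s_1=\mu y_j,\qquad y_i=\mu^{-1}\big(s_1\chi_l+\ell_l(\chi)\xi\big),$$

written for its cell, where $\mu>0$ is a constant. Set all remaining variables $s_1,\dots,s_q$ of all cells to zero.

All equations now have constant coefficients in the port vectors and the auxiliary unknowns. One equation has been added for each variable $s_j$, so the system is square. Eliminating these variables returns the system of Lemma 4, except that each multiplier has become

$$y_i=\chi_ly_j+\mu^{-1}\ell_l(\chi)\xi .$$

As $\mu\to\infty$, its matrix converges uniformly on $K$ to a continuous matrix function that is invertible everywhere on $K$. For large $\mu$ it is therefore invertible on $K$. Lemma 2 gives the required SCM, with $N=4k^2q(N_0+1)$. ◇

**Proof of Corollary 1.** In part 1, the family is homeomorphic to a box. So $\gamma$ is trivial over it, and Theorem 1 applies.

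For part 2, fix $R\in\mathcal K$. The matrices $\Psi\in\mathbb H^{m\times(m+n)}$ that are not injective on $R\otimes\mathbb R^4$ form a set of codimension at least four. The union of these sets over $\mathcal K$ is semialgebraic and has positive codimension. Apply Lemma 2 to any $\Psi$ outside it. ◇

**Proof of Theorem 2.** Put $a=\lfloor m/2\rfloor$ and $b=\lfloor n/2\rfloor$. Adding fixed coordinates gives embeddings

$$\mathcal G_{2a,2b}\subset\mathcal G_{m,n}\subset\mathcal G_{2a+1,2b+1}.$$

They change $\gamma$ only by trivial summands, and so preserve its Pontryagin classes.

*Lower bound.* The set served by one SCM is open. A multiple of $\gamma$ is trivial on it, so $p_1(\gamma)$ vanishes on it. If $\ell$ such sets cover $\mathcal G_{m,n}$, lift $p_1(\gamma)$ to the cohomology relative to each set and multiply the lifts. This gives $p_1(\gamma)^\ell=0$. By Lemma 3, $\ell\ge ab+1$.

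*Upper bound.* It suffices to cover $\mathcal G_{2a+1,2b+1}$ by $ab+1$ compact semialgebraic sets on which all $p_j(\gamma)$ vanish. Theorem 1 then gives an SCM for the intersection of each set with $\mathcal G_{m,n}$. Block diagonal repetition brings these SCMs to a common number of copies.

Fix subspaces $F_0\subset\dots\subset F_{a+b}$ of $\mathbb R^{2a+2b+2}$ with $\dim F_l=2l+1$, and define

$$e_l(R)=\left\lfloor\tfrac12\dim(R\cap F_l)\right\rfloor,\qquad e(R)=\sum_le_l(R).$$

These functions are semialgebraic and upper semicontinuous. We have $e_0=0$, $e_{a+b}=a$ and $e_l-e_{l-1}\in\{0,1\}$. Hence $e$ takes values among the $ab+1$ integers from $a(a+1)/2$ to $a(a+1)/2+ab$.

We claim that all $p_j(\gamma)$ vanish on any compact semialgebraic set $D$ on which $e$ is constant. The $e_l$ are upper semicontinuous with constant sum, so they are continuous on $D$. After splitting $D$ into finitely many disjoint compact pieces, we may assume that each $e_l$ is constant.

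Let $Z$ be the compact semialgebraic set of all $(R,L_0,\dots,L_{a+b})$ with

$$R\in D,\qquad L_0\subset\dots\subset L_{a+b},\qquad L_l\subset R\cap F_l,\qquad\dim L_l=2e_l .$$

Given $R$ and $L_{l-1}$, choosing $L_l$ means choosing a subspace of dimension $0$ or $2$ in a space whose dimension is the same or larger by one. The choices form a point or a real projective plane. Each fibre of $Z\to D$ is thus a point or an iterated bundle of projective planes, and has the rational cohomology of a point. By the Vietoris–Begle theorem [16], a continuous surjection of compact polyhedra with such fibres induces an isomorphism in rational cohomology. So it is enough to prove the claim on $Z$.

On $Z$, the bundle $\gamma$ splits into the line bundle $R/L_{a+b}$ and the bundles $L_l/L_{l-1}$ of rank two. For each of the latter, the natural map

$$L_l/L_{l-1}\longrightarrow F_l/F_{l-1}\cong\mathbb C$$

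is nonzero at every point of $Z$. Otherwise $R\cap F_{l-1}$ would contain $L_l$, which has dimension $2e_{l-1}+2$, contrary to the definition of $e_{l-1}$. The complexified dual of $L_l/L_{l-1}$ therefore has a nowhere zero section. Its second Chern class vanishes, which means that $p_1(L_l/L_{l-1})=0$. The Whitney product formula proves the claim.

Finally, treat the possible values $j$ of $e$ in decreasing order. Remove from the closed set $\{e\ge j\}$ the interiors of the sets already chosen. By induction these interiors cover $\{e>j\}$, so what remains is a compact semialgebraic subset of $\{e=j\}$. By the claim and Lemma 3, a multiple of $\gamma$ is trivial on it. The trivialization extends to a compact semialgebraic neighborhood, which we choose as the next set. The $ab+1$ sets obtained in this way form the required cover. ◇

**Proof of Theorem 3.** *Part 1.* Every nonzero real combination of the $H_i$ is invertible. Let $(v,z)\in R^N$ satisfy (4), and put $\xi=\sum_jH_{m+j}^Tz^{[j]}$, so that $v^{[i]}=H_i\xi$.

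If there is no impulsive chain, $R$ is the graph of a matrix $M$. The matrices $H_{m+j}^TH_i$ are skew-symmetric, so

$$|\xi|^2=\sum_{i,j}M_{ji}\,\xi^TH_{m+j}^TH_i\xi=0 .$$

Hence $v=0$ and $z=0$.

If there is one chain, the projection of $R$ to the input space has dimension $m-1$. So $\sum_ic_iv^{[i]}=0$ for some $c\ne0$, which gives $\xi=0$ and $v=0$. Since $R\cap\{v=0\}$ is a line, $z^{[j]}=g_j\eta$ for some $g\ne0$ and $\eta\in\mathbb R^N$. Then $0=\xi=(\sum_jg_jH_{m+j})^T\eta$, and $z=0$.

*Part 2.* Let $\Psi(v,z)=v-\Phi z$, and let $R_0$ be the subspace of $\mathbb R^{m+n}$ on which the first input and all outputs vanish. For a nonzero vector $g$ supported on these $n+1$ coordinates, $R_0\oplus\mathrm{span}\{g\}$ has at most one impulsive chain. So the map

$$\mathbb R^N\to\mathbb R^{Nm}/\Psi(R_0^N),\qquad \eta\mapsto\Psi(\eta\otimes g),$$

is an isomorphism. It depends linearly on $g$, and Lemma 3 gives $\rho(N)\ge n+1$.

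Next, let $R_1$ be the $(m+1)$-dimensional subspace on which all outputs but the first vanish. Every hyperplane of $R_1$ has at most one impulsive chain. So $\Psi$ maps $R_1^N$ onto $\mathbb R^{Nm}$, with an $N$-dimensional kernel. Any nonzero functional on $R_1$, applied to each copy, maps this kernel isomorphically onto $\mathbb R^N$. Lemma 3 gives $\rho(N)\ge m+1$.

*Part 3.* Add to Example 1 further inputs that have no effect and further outputs that are zero. These subsystems have at most two impulsive chains. Their port spaces form a copy of $\mathcal G_{2,2}$ on which $p_1(\gamma)\ne0$, so Theorem 1 excludes every SCM. ◇
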